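# Necessary and Sufficient Sketch Sizes for Federated Joint Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated conformal prediction (CP) replaces calibration data by sketches that the server adds together. Under joint distribution shift, this one sum must support a reweighting that may be specified only later. We determine how large the sketch must be for every family $W$ of bounded density ratios. With many clients, coverage error $\varepsilon$ requires, and up to logarithmic factors is achieved with,

$$\min_{W=W_1+W_2}\ \frac{\gamma_2(W_1)}{\varepsilon}+\frac{\|W_2\|_\infty^2}{\varepsilon^2}$$

bits, where $\gamma_2$ is the Hilbert-space factorization norm. The client distributions are arbitrary. The result follows from a structure theorem that is not specific to CP. If a $b$-bit additive protocol, however nonlinear, estimates a family of averages to accuracy $\varepsilon$, then the matrix of the family splits into three parts: one of rank $O(b)$, one of factorization norm $O(\varepsilon b)$, and one with entries $O(\varepsilon\sqrt b)$. Exact moments, random projections and subsampling are therefore jointly optimal for every family of bounded statistics, up to one logarithm. The same decomposition determines, up to logarithms, the memory needed on data streams with deletions.

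## 1 INTRODUCTION

Federated learning (FL) systems keep records on the devices or at the institutions that collected them. Under secure aggregation [Bonawitz et al., 2017], the server sees only the sum of the clients' messages. Any uncertainty statement about the deployed model must then be computed from such a sum.

Conformal prediction [Vovk et al., 2005] builds prediction sets from a quantile of calibration scores. When the test distribution is shifted, each score is first weighted by a density ratio [Tibshirani et al., 2019]. Under joint shift this ratio depends on both features and labels, so the method appears to need the individual records.

Shi et al. [2026] approach federated joint shift by combining sketching with reweighting. Clients sketch their score distributions, the server adds the sketches, and the result defines importance weights. For the mixture of the client distributions, and score densities bounded below, they bound the coverage error by $O(\sqrt{\varepsilon_m}+1/\sqrt n)$, where $\varepsilon_m$ is the sketch error. Their analysis takes the sketch as given and treats one target. It leads to a more basic question: *Which joint shifts can be corrected from one sum of sketches, and how large must the sketches be?*

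We answer this question for every family of bounded shifts. The main difficulty is the converse, because clients may hash, sample or quantize in any way, and the server may decode nonlinearly. We show that a linear-algebraic decomposition can nevertheless be extracted from every such protocol.

**Contributions.**

- We prove a structure theorem for additive protocols (Proposition 1). It determines the optimal sketch size for every family of bounded averages, up to one logarithmic factor (Theorem 1).
- We deduce the optimal sketch size, up to logarithms, for weighted conformal calibration under any family of bounded joint shifts. It is the value of a semidefinite program (Theorem 2).
- We obtain the same characterization for one-pass streams with deletions (Theorem 3), and explicit rates for label, smooth and subpopulation shifts (Section 5).

## 2 RELATED WORK

**CP under shift.** Tibshirani et al. [2019] correct one known shift. Gibbs et al. [2025] seek coverage over a class of shifts, including kernel classes. For the mixture target, Bhattacharyya and Barber [2024] show that the pooled quantile loses at most $1/n$ in coverage. These methods use centralized data.

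**CP in FL.** Lu et al. [2023] use quantile sketches, and Humbert et al. [2023] use a quantile of local quantiles. Plassier et al. [2023, 2024] correct label and covariate shift. Wen et al. [2026] obtain group-conditional guarantees from stratified t-digests. Each of these works analyzes particular protocols, whereas we optimize over all additive ones.

**Sketching and factorization.** Chen et al. [2023] determine the cost of secure aggregation for frequency estimation. Li et al. [2014] reduce algorithms for streams with deletions to linear sketches, which leaves open the size needed for a given problem. Bulanek et al. [2026] apply matrix factorization to such streams and prove a lower bound for rank queries. The closest results in spirit concern other models. Edmonds et al. [2020] characterize non-interactive local privacy by an approximate factorization norm, and Andoni et al. [2015] derive embeddings from sketches of norms. To our knowledge, no earlier result characterizes additive sketches for arbitrary families of averages.

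Our protocol combines classical tools: control variates for randomized integration [Novak, 1988], random projections [Alon et al., 1999], and recovery of multisets from power sums [Eppstein and Goodrich, 2011]. The main contribution is the converse. Its ingredients include the projection method of Hájek [1968], the minimax inequality of Fan [1972], and superadditivity of information as used by Bar-Yossef et al. [2004].

## 3 PROBLEM SETUP

**Notation.** Records lie in a finite set $\mathcal Z$ of size $U\ge2$. Client $k\in[K]$ holds $n_k$ records with empirical distribution $\widehat P^k$. The sizes are public, $n=\sum_kn_k$, and $\widehat P=\sum_k\frac{n_k}{n}\widehat P^k$. We write $\mu(g)$ for the mean of $g$ under $\mu$. For a matrix $A$, let $\|A\|_\infty$ be its largest absolute entry, and let

$$\gamma_2(A)=\min\Big\{\max_q\|\psi_q\|\,\max_z\|\phi_z\| : A(q,z)=\langle\psi_q,\phi_z\rangle\text{ in a Hilbert space}\Big\}.$$

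**Additive protocols.** Let $b\ge1$ be an integer. A $b$-bit additive protocol uses an abelian group with at most $2^b$ elements and randomness $\xi$ independent of the data. Each client sends a group element, computed from its data and $\xi$ by an arbitrary client-specific map. The server answers using only $\xi$ and the sum of the messages.

**Families of averages.** A finite family of statistics is a matrix $Q(q,z)$, with a row for each query $q$ and a column for each record $z$. A protocol is *$\varepsilon$-accurate for $Q$* if its answers satisfy

$$\mathbb E\big(\widehat\theta_q-\widehat P(Q(q,\cdot))\big)^2\le\varepsilon^2\quad\text{for every dataset and every }q.$$

The messages do not depend on $q$.

**Federated CP.** An example $(X,Y)$ gives a record $(a,v)\in\mathcal Z=\mathcal A\times[N]$, where $N\ge2$. Here $v=V(X,Y)$ is the nonconformity score, and $a$ is the part of $(X,Y)$ on which the shift depends. Independently across clients, client $k$ draws i.i.d. records from an arbitrary distribution $P^k$ on $\mathcal Z$. Put $P=\sum_k\frac{n_k}{n}P^k$.

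A family of joint shifts is a matrix $W$ whose rows are functions $w:\mathcal A\to[1,B]$. Row $w$ defines the test distribution $dP_w=w\,dP/P(w)$, with score CDF $F_w$. Given $w$, the server returns a threshold $\hat t_w\in[N]$ and the prediction set $\widehat{\mathcal C}(x)=\{y:V(x,y)\le\hat t_w\}$. The coverage error of a threshold is

$$\mathrm{err}_w(t)=\max\{0,\ 1-\alpha-F_w(t),\ F_w(t-1)-(1-\alpha)\}.$$

It counts undercoverage, and also overcoverage that is not forced by ties. A protocol is *$\varepsilon$-calibrated for $W$* if $\mathbb E\,\mathrm{err}_w(\hat t_w)\le\varepsilon$ for every $w$ and all client distributions.

## 4 OPTIMAL SKETCHES UNDER JOINT SHIFT

We first identify the structure that every additive protocol must have. We then build a protocol from that structure and state the matching bounds.

### 4.1 MOTIVATION

A budget of $M$ numbers can be spent in three familiar ways.

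1. If $Q$ has rank $M$, then $M$ exact moments answer every query.
2. A subsample of $M$ records has error $\|Q\|_\infty/\sqrt M$.
3. A random projection replaces $Q$ by a rank-$M$ matrix, with entrywise error of order $\gamma_2(Q)/\sqrt M$. Estimating the remainder from a subsample leaves error of order $\gamma_2(Q)/M$.

Accordingly, let $\Lambda(Q,\varepsilon)$ be the least integer $M\ge1$ for which

$$Q=Q_0+Q_1+Q_2,\qquad \operatorname{rank}Q_0\le M,\quad\gamma_2(Q_1)\le\varepsilon M,\quad\|Q_2\|_\infty\le\varepsilon\sqrt M.\tag{1}$$

The definition gives $\Lambda(Q,\varepsilon/3)\le9\Lambda(Q,\varepsilon)$. If $\|Q\|_\infty\le1$, it also gives $\Lambda(Q,\varepsilon)\le\min\{U,\lceil\varepsilon^{-2}\rceil\}$.

**Proposition 1** (Structure of Additive Protocols). *Let $\varepsilon>0$. If a $b$-bit additive protocol for $K\ge32b$ clients of equal size is $\varepsilon$-accurate for $Q$, then $\Lambda(Q,\varepsilon)\le2048\,b$.*

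**Remark 1.** *The proof uses the fact that a sum does not record the order of its terms. Place one record among $M$ background records. If $b\ll M$, their partial sum hardly reveals it. Now regard the same record as one of $M$ further records, drawn in a way adapted to the query. Accuracy forces its average effect on the answer to be nearly exact. A record can be both hidden and accurately counted only if fluctuations of the background can imitate it. Those fluctuations supply the factorization.*

### 4.2 METHOD

Let $\|Q\|_\infty\le1$ and $\varepsilon\le1$, and take (1) with $M=\Lambda(Q,\varepsilon)$. Write $Q_1(q,z)=\langle\psi_q,\phi_z\rangle$ in $\mathbb R^U$, with $\|\psi_q\|\le\varepsilon M$ and $\|\phi_z\|\le1$. Using shared independent standard Gaussian vectors $g_1,\dots,g_M$, set

$$R(q,z)=Q_0(q,z)+\frac1M\sum_{j=1}^M\langle\psi_q,g_j\rangle\langle g_j,\phi_z\rangle.$$

This matrix has rank $r\le2M$. Choose $r$ of its columns, $z_1,\dots,z_r$, that span the largest volume. By Cramer's rule,

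$$R(q,z)=\sum_{j=1}^rc_j(z)R(q,z_j)\quad\text{with }|c_j(z)|\le1.$$

Identify $\mathcal Z$ with $[U]$. Let $\tau=\lceil14U/\varepsilon^2\rceil$, and fix a prime $p\in(4\tau,8\tau]$.

**Algorithm 1: Additive sketch with control variates**

*Client $k$:*

1. For each $j\le r$, round $\tau\frac{n_k}{n}\widehat P^k(c_j)$ to an adjacent integer, independently and without bias.
2. Draw $\mathrm{Poisson}(Mn_k/n)$ records i.i.d. from $\widehat P^k$. Compute their power sums of degrees $0,\dots,2M$.
3. Send all these integers modulo $p$, padded with zeros to length $4M+1$.

*Server:*

4. Lift the first $r$ sums to $(-p/2,p/2)$ and divide by $\tau$, obtaining $\hat c_j$.
5. If the degree-zero sum is at most $2M$, recover the pooled subsample $\mathcal S$ by Newton's identities. Otherwise, or if recovery fails, set $\mathcal S=\emptyset$.
6. Return the following value, clipped to $[-1,1]$:

$$\widehat\theta_q=\sum_{j\le r}\hat c_jR(q,z_j)+\frac1M\sum_{z\in\mathcal S}(Q-R)(q,z).$$

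For calibration, we use the queries $w(a)(\mathbf 1\{v\le t\}-(1-\alpha))/B$ and take medians over independent copies of the sketch. The threshold $\hat t_w$ is the first $t$ with a nonnegative estimate, or $N$ if there is none.

### 4.3 THEORETICAL ANALYSIS

**Theorem 1** (Optimal Sketch Size for Every Family of Averages). *Let $\|Q\|_\infty\le1$ and $0<\varepsilon\le1$.*

*(i) For any number and sizes of clients, some $\varepsilon$-accurate additive protocol uses $O(\Lambda(Q,\varepsilon)\log(U/\varepsilon))$ bits.*

*(ii) For $K$ clients of equal size, every $\varepsilon$-accurate additive protocol uses at least $\min\{K,\Lambda(Q,\varepsilon)\}/2048$ bits.*

**Remark 2.** *The constants are absolute, and the number of queries does not appear. A factor $\log U$ in (i) cannot be avoided. At $\varepsilon=1/4$ we always have $\Lambda\le16$. Let the queries be the binary digits of the record, coded as $\pm1$, and let all records be equal. The sum then reveals each digit with probability at least $15/16$, so $b=\Omega(\log U)$ by Fano's inequality.*

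For calibration, the rank term disappears. Define

$$\Gamma(W,\varepsilon)=\min_{W=W_1+W_2}\ \frac{\gamma_2(W_1)}{\varepsilon}+\frac{\|W_2\|_\infty^2}{\varepsilon^2}.$$

**Theorem 2** (Optimal Sketch Size under Joint Shift). *Let $\alpha\in(0,1)$ and $0<\varepsilon\le1/2$, and let $W$ have entries in $[1,B]$.*

*(i) If $n\ge(12B/\varepsilon)^2$, then for any number and sizes of clients, some $\varepsilon$-calibrated additive protocol uses $O(\Gamma(W,\varepsilon)\log^3(U/\varepsilon))$ bits.*

*(ii) Suppose $N\ge\varepsilon^{-2}+2$ and there are $K\ge2$ clients of equal size, however large. Then every $\varepsilon$-calibrated additive protocol uses at least $c\min\{K,\Gamma(W,\varepsilon)\}$ bits, where $c>0$ depends only on $\alpha$ and $B$.*

**Remark 3.** *For $\varepsilon<\alpha$, running (i) at level $\alpha-\varepsilon$ gives finite-sample marginal coverage at least $1-\alpha$ under every $P_w$. No overlap between clients is required.*

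*The condition $\gamma_2(W_1)\le\rho$ says that the rows of $W_1$ lie in the radius-$\rho$ ball of a reproducing kernel Hilbert space whose kernel is bounded by one. So, with many clients, $b$ bits can correct a family of shifts only if it is uniformly within $O(\varepsilon\sqrt b)$ of a kernel ball of radius $O(\varepsilon b)$. Up to logarithms, this condition is also sufficient.*

The structure theorem extends to algorithms that are not additive. Consider a stream of at most $T$ unit insertions and deletions of records, in which multiplicities stay nonnegative. An algorithm reads the stream once, with free access to $Q$ and to a random string. It must be $\varepsilon$-accurate for $Q$ on the final dataset, whenever that is nonempty.

**Theorem 3** (Streams with Deletions). *Let $\|Q\|_\infty\le1$, $0<\varepsilon\le1$ and $T\ge\max\{700U^2,1/\varepsilon\}$. The least sufficient number $b\ge1$ of memory bits satisfies*

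$$\Lambda(Q,\varepsilon)/2048\ \le\ b\ \le\ O\big(\Lambda(Q,\varepsilon)\log^2T\big).$$

## 5 EXAMPLES

**Label shift and smooth joint shift.** Fix an integer $d\ge0$ and $s\in(0,1]$. Let $a=(x,y)$, where $y$ is one of $C\le\varepsilon^{-2}$ labels. Let $x$ lie on the grid in $[0,1)^d$ of spacing $2^{-j_0}$, with $j_0=\lceil2\log_2(1/\varepsilon)\rceil$.

**Corollary 1.** *Let $W$ consist of all $w:\mathcal A\to[1,2]$ with $|w(x,y)-w(x',y)|\le\|x-x'\|_\infty^s$. Then*

$$\Gamma(W,\varepsilon)\asymp\varepsilon^{-2}\,(C\varepsilon^2)^{\min\{1/2,\ 2s/(2s+d)\}},$$

*up to constants depending on $d$ and $s$, and a factor $\log(1/\varepsilon)$ when $d=2s$.*

Pure label shift ($d=0$) therefore costs about $\sqrt C/\varepsilon$ bits. As $d$ grows, the cost approaches the $\varepsilon^{-2}$ of plain subsampling. Although this family is infinite, Theorem 2 applies: its upper bound does not use finiteness of the row set, and our lower bound on $\Gamma$ uses finitely many rows.

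**Subpopulation shift.** Let $\mathcal E$ be a family of subsets of $\mathcal A$, and let $W$ have rows $1+\mathbf 1_E$ for $E\in\mathcal E$. The margin complexity $\kappa$ of $\mathcal E$ is the least $\gamma_2(S)$ over matrices with $S(E,a)\ge1$ for $a\in E$ and $S(E,a)\le-1$ otherwise.

**Corollary 2.** *With absolute constants,*

$$\min\{\varepsilon^{-2},\kappa/\varepsilon\}\ \lesssim\ \Gamma(W,\varepsilon)\ \lesssim\ \varepsilon^{-2+1/(2\kappa^2)}.$$

A bounded VC dimension does not suffice to beat subsampling. Hatami et al. [2020] construct $2^t\times2^t$ sign matrices of sign-rank 3 and discrepancy $2^{-\Omega(t)}$. Margin complexity is within a constant factor of inverse discrepancy [Linial and Shraibman, 2009]. Hence halfspace shifts on some set of $\mathrm{poly}(1/\varepsilon)$ points in $\mathbb R^3$ need $\Omega(\varepsilon^{-2})$ bits with many clients.

A party holding the pooled data could summarize it for the same purpose by $O(\varepsilon^{-2+c})$ records, for an absolute $c>0$ [Matoušek et al., 1993]. The lower bound thus measures a cost of aggregation itself.

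## 6 LIMITATIONS AND FUTURE WORK

Our bounds match only up to powers of $\log(U/\varepsilon)$, which matter when records are long. For additive protocols they match when $K$ is at least the sketch size. This covers sketch formats that must work for any number of clients, but it leaves the exact dependence on small $K$ open. The guarantee holds for each shift chosen independently of the sketch, and we do not study how to estimate that shift. Finally, Algorithm 1 reveals a small anonymous subsample and is not differentially private.

## 7 SUMMARY

With many clients, every accurate additive protocol yields a decomposition of its query matrix into a low-rank part, a kernel part and a uniformly small part. Conversely, every such decomposition yields a protocol. This determines, up to logarithms, the sketch size for any family of bounded averages, and for conformal calibration under any family of bounded joint shifts.

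## A ADDITIONAL BACKGROUND DETAILS

**The factorization norm.** We use the following standard facts; see Lee et al. [2008]. The function $\gamma_2$ is a semidefinite-representable norm that dominates $\|\cdot\|_\infty$. It does not increase on submatrices, and it is submultiplicative under Kronecker and entrywise products. Moreover,

$$\gamma_2(A)=\max_{\nu,\mu}\big\|\operatorname{diag}(\nu)^{1/2}A\operatorname{diag}(\mu)^{1/2}\big\|_*,\tag{2}$$

where $\nu,\mu$ range over probability vectors and $\|\cdot\|_*$ is the trace norm.

**Sampling from streams.** The upper bound in Theorem 3 uses the $L_1$ sampler of Jayaram and Woodruff [2018]. Suppose the dimension and stream length are at most $T$, and a random string is free. For any fixed $c$, the sampler uses $O(\log^2T)$ bits and fails with probability at most $1/2$. Otherwise it returns a record whose law is within total variation $T^{-c}$ of the final empirical distribution.

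## B TECHNICAL PROOFS

### B.1 PROOF OF PROPOSITION 1

We use two lemmas, proved in Appendix B.6. The first is a finite form of Fan's inequality.

**Lemma 1** (From averages to all records). *Let $\varphi_z$, $z\in\mathcal Z$, be continuous functions on the distributions on $\mathcal Z$. If $\sum_z\mu(z)\varphi_z(\mu)\le c$ for every $\mu$, then some $\mu$ satisfies $\varphi_z(\mu)\le c$ for every $z$.*

**Lemma 2** (Linearization). *Let $\ell=2M-1$, and let $\Psi=(\Psi_q)_q$ be a random vector-valued function on $\mathcal Z^\ell$ with the following properties.*

*(a) Its law is invariant under permutations of its $\ell$ arguments.*

*(b) For all $q$ and $z_1,\dots,z_\ell$, we have $\mathbb E\big(\Psi_q(z_1,\dots,z_\ell)-\sum_iQ(q,z_i)\big)^2\le D$.*

*(c) For any $\mu$, let $Z_1,\dots,Z_M$ be i.i.d. from $\mu$ and independent of $\Psi$. Let $S=\Psi(Z_1,\dots,Z_M,\cdot)$, a random function of the last $M-1$ arguments. Then the law of $(Z_M,S)$ is within total variation $1/4$ of the product of its marginals.*

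*Then $Q=Q_0+Q_1+Q_2$, where*

$$\operatorname{rank}Q_0\le32M+1,\qquad\gamma_2(Q_1)\le22\sqrt D,\qquad\|Q_2\|_\infty\le\sqrt{8D/M}.$$

Set $M=16b$ and $\ell=2M-1$, so that $\ell\le K$.

**Step 1: A symmetric estimator.** Form $\ell$ disjoint teams, each of $\lfloor K/\ell\rfloor\ge K/(4M)$ clients. Any remaining clients hold copies of a fixed record. Number the teams by a uniformly random permutation, which we include in $\xi$. On input $(z_1,\dots,z_\ell)$, every record in team $i$ equals $z_i$.

To obtain $\Psi_q$, multiply the server's answer by $K$, subtract the known contribution of the remaining clients, and divide by the team size. Then (a) holds, and (b) holds with $D=16\varepsilon^2M^2$.

**Step 2: A partial sum hides a record.** The function $S$ is determined by $\xi$ and by the sum of the messages of teams $1,\dots,M$. That sum takes at most $2^b$ values, and $\xi$ is independent of the records. Since the $Z_i$ are independent,

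$$\sum_{i=1}^MI(Z_i;S)\le I(Z_1,\dots,Z_M;S)\le b\ln2.$$

The terms on the left are equal by (a). Pinsker's inequality therefore bounds the distance in (c) by

$$\sqrt{\frac{b\ln2}{2M}}=\sqrt{\frac{\ln2}{32}}<0.15.\tag{3}$$

**Step 3: Conclusion.** Lemma 2 gives $\operatorname{rank}Q_0\le33M$, $\gamma_2(Q_1)\le88\varepsilon M$ and $\|Q_2\|_\infty\le\varepsilon\sqrt{128M}$. Hence $\Lambda(Q,\varepsilon)\le128M=2048b$. □

### B.2 PROOF OF THEOREM 1

Part (ii) is immediate if $K<32b$, and otherwise follows from Proposition 1. This argument applies to every $\varepsilon>0$. For (i), we analyze Algorithm 1 for a fixed query, first ignoring reduction modulo $p$.

**Step 1: Projection.** The product $\langle\psi_q,g_j\rangle\langle g_j,\phi_z\rangle$ has mean $Q_1(q,z)$ and variance at most $2\varepsilon^2M^2$. Hence

$$\mathbb E\,(Q-R)(q,z)^2\le3\varepsilon^2M.\tag{4}$$

Since $\varepsilon^2M\le2$, it follows that $\mathbb ER(q,z)^2\le14$.

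**Step 2: Rounding.** Unbiased rounding of a number $x$ has variance at most $|x|$. Given $R$, the $\hat c_j$ are therefore independent, with means $\widehat P(c_j)$ and variances at most $1/\tau$. Their contribution to the mean squared error is at most $\tau^{-1}\sum_z\mathbb ER(q,z)^2\le\varepsilon^2$.

**Step 3: Subsampling.** The pooled subsample is a Poisson process with intensity $M\widehat P$. Put $\Delta=(Q-R)(q,\cdot)$. Given $R$, the sum of $\Delta/M$ over the subsample has mean $\widehat P(\Delta)$ and variance $\widehat P(\Delta^2)/M$.

By Chebyshev's inequality, the subsample is discarded with probability at most $1/M$. The squared error of this term is then $\widehat P(\Delta)^2$. By (4), its total contribution is at most $6\varepsilon^2$. It is uncorrelated with the rounding error.

**Step 4: Wraparound.** Each of the first $r$ sums exceeds $2\tau$ in absolute value with probability at most $1/\tau$. The subsample size reaches $p$ with probability at most $M/p$. Since $M\le U$, these events have total probability at most $\varepsilon^2/4$. On them, the squared error is at most 4. Outside them, decoding is exact because $p>\max\{U,2M\}$.

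The mean squared error is thus at most $8\varepsilon^2$, and the sketch has $\lceil(4M+1)\log_2p\rceil$ bits. Running the algorithm with $\varepsilon/3$ proves (i). □

### B.3 PROOF OF THEOREM 2

We need one more lemma, also proved in Appendix B.6.

**Lemma 3** (Removing the rank term). *If $\|W\|_\infty\le1$ and $L\ge\varepsilon^{-2}$, then $\Gamma(W,\varepsilon)\le5\Lambda(I_L\otimes W,\varepsilon)$.*

Write $\bar\alpha=1-\alpha$ and $H(t,v)=\mathbf 1\{v\le t\}-\bar\alpha$. For a shift $w$, put

$$G(t)=\mathbb E_P[w(a)H(t,v)]=P(w)\,(F_w(t)-\bar\alpha).\tag{5}$$

**Step 1: The size of the sketch in (i).** Each prefix of $[N]$ is a disjoint union of $O(\log N)$ dyadic intervals, and each point lies in $O(\log N)$ such intervals. Hence $\gamma_2(H)=O(\log N)$.

Tensor an optimal decomposition of $W$ with $H$. Since $\Gamma(W,\varepsilon)\ge1$, this gives

$$\Lambda\big(H\otimes W/B,\ \varepsilon/(8B)\big)=O\big(\Gamma(W,\varepsilon)\log N\big).$$

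We use $O(\log(N/\varepsilon))$ independent copies of the sketch of Theorem 1(i) for this matrix and accuracy. Their total size is as claimed.

**Step 2: Its coverage error.** Let $\widehat G(t)=\mathbb E_{\widehat P}[w(a)H(t,v)]$. Each copy estimates $\widehat G(t)$ within $\varepsilon/4$ with probability at least $3/4$. With probability at least $1-\varepsilon/4$, the medians are therefore within $\varepsilon/4$ for all $t$.

The records are independent, and $\mathbb E\widehat G=G$. Symmetrization, followed by Doob's $L^2$ inequality along the sorted scores, gives

$$\mathbb E\max_t|\widehat G(t)-G(t)|\le\frac2n\big(2B\sqrt n+B\sqrt n\big)\le\varepsilon/2.$$

If all estimates are within $\eta$ of $G$, then (5) and $P(w)\ge1$ give $\mathrm{err}_w(\hat t_w)\le\eta$. The error never exceeds one, so its mean is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$. This proves (i).

**Step 3: Improving the tail in (ii).** Take any $\varepsilon$-calibrated protocol with $b$ bits. Run it five times, with independent samples and randomness, and return the median threshold. The set $\{t:\mathrm{err}_w(t)<x\}$ is an interval. By Markov's inequality, the median satisfies

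$$\mathbb P(\mathrm{err}_w\ge x)\le10(\varepsilon/x)^3.\tag{6}$$

**Step 4: From thresholds to averages.** Let $K'=\lfloor K/2\rfloor$ clients each hold one record $(a_k,v_k)$ with $2\le v_k\le N-1$. Fix $a_0\in\mathcal A$. For $y\in[0,1]$, let $D_y$ put mass $y$ on $(a_0,1)$ and mass $1-y$ on $(a_0,N)$. Set $\theta=\min\{\alpha,\bar\alpha\}/B$.

Client $k$ runs the five copies on samples that it draws from $\theta\delta_{(a_k,v_k)}+(1-\theta)D_{\bar\alpha}$. For every $y$, the server simulates the other $K-K'$ clients with distribution $D_y$, adds their messages, and obtains a median threshold $\hat t_w(y)$.

For $1\le t<N$, define

$$m_t=\frac1{K'}\sum_{k\le K'}w(a_k)H(t,v_k),\qquad y_t=\bar\alpha-\frac{\theta K'}{(K-K')w(a_0)}\,m_t.$$

Then $y_t\in[0,1]$, and $G(t)=\frac{K-K'}{K}w(a_0)(y-y_t)$. By (5), $F_w(t)-\bar\alpha$ has the sign of $y-y_t$ and magnitude at least $|y-y_t|/(2B)$. Consequently,

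$$\mathbf 1\{\hat t_w(y)>t\}\ne\mathbf 1\{y<y_t\}\quad\Longrightarrow\quad\mathrm{err}_w(\hat t_w(y))\ge\frac{|y-y_t|}{2B}.$$

Put $\hat y_t=\int_0^1\mathbf 1\{\hat t_w(y)>t\}\,dy$. Minkowski's inequality and (6) give

$$\|\hat y_t-y_t\|_{L^2}\le\int_{\mathbb R}\min\big\{1,\sqrt{10}\,(2B\varepsilon/|x|)^{3/2}\big\}\,dx=O(B\varepsilon).$$

The coefficient of $m_t$ in $y_t$ is known and has magnitude at least $\theta/(2B)$. Also, $m_t-m_{t-1}$ is the average of $w(a_k)\mathbf 1\{v_k=t\}$. We have therefore built a $5b$-bit additive protocol for $K'$ clients that is $\varepsilon'$-accurate for $I_{N-2}\otimes W/B$. Here $\varepsilon'=c'\varepsilon$, and $c'\ge1$ depends only on $\alpha$ and $B$.

**Step 5: Conclusion.** Theorem 1(ii) and Lemma 3 give

$$5b\ge\frac1{2048}\min\Big\{K',\ \tfrac15\Gamma(W/B,\varepsilon')\Big\}.$$

Since $\Gamma(W/B,\varepsilon')\ge\Gamma(W,\varepsilon)/(Bc')^2$, part (ii) follows. □

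### B.4 PROOF OF THEOREM 3

**Step 1: The lower bound.** Since $\Lambda\le U$, we may assume $b\le U$. Set $M=16b$ and $\ell=2M-1$. Draw $u$ uniformly from $\{0,\dots,20M-1\}^{\mathcal Z}$.

On input $(z_1,\dots,z_\ell)$, first insert the multiset $u$. Then move each coordinate monotonically, in a fixed order, to its value in $x=\sum_ie_{z_i}$. This is a legal stream of length at most $700U^2$, and its second part depends only on $x-u$. Let $\Psi$ be $\ell$ times the vector of answers. It satisfies (a) and (b) of Lemma 2 with $D=16\varepsilon^2M^2$.

To check (c), alter the experiment by taking $u=u'+\sum_{i\le M}e_{Z_i}$, where $u'$ is uniform on the same box and independent of the records. This changes the joint law of $(Z_1,\dots,Z_M,u)$ by at most $M/(20M)=0.05$ in total variation.

In the altered experiment, $x-u=\sum_{i>M}e_{z_i}-u'$. Thus $S$ is determined by the random string, by $u'$, and by the $b$ memory bits after the first part of the stream. The argument for (3) applies. In the original experiment, the distance in (c) is therefore at most $0.15+2(0.05)=1/4$. Lemma 2 gives $\Lambda\le2048b$.

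**Step 2: The upper bound.** Construct $R$ and the $c_j$ as in Section 4.2, and round each $c_j(z)$ to a multiple of $1/\tau$. Maintain the dataset size and the sums of these $r$ functions exactly. This takes $O(M\log T)$ bits. The rounding contributes mean squared error at most $14U^2/\tau^2\le\varepsilon^2$.

Also run $M$ independent samplers from Appendix A. Estimate the remainder by averaging $(Q-R)(q,\cdot)$ over the $m$ records returned, using zero if $m=0$. We have $\mathbb E[1/\max\{1,m\}]\le4/M$. For exact samplers, (4) therefore bounds the mean squared error of this term by $12\varepsilon^2$.

After the answer is clipped to $[-1,1]$, inexact sampling adds at most $4MT^{-c}\le\varepsilon^2$ for $c=4$. Rescaling $\varepsilon$ by a constant completes the proof. □

### B.5 PROOFS OF THE COROLLARIES

**Corollary 1.** For $0\le j\le j_0$, let $w_j(x,y)$ be the value of $w(\cdot,y)$ at the lower corner of the dyadic cube of side $2^{-j}$ containing $x$. Then $|w-w_j|\le2^{-js}$ and $w_{j_0}=w$.

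A matrix with entries bounded by $\rho$ and at most $m$ distinct columns has $\gamma_2\le\rho\sqrt m$. Apply this to $w_0$ and to each $w_i-w_{i-1}$. The matrix with rows $w_j$ then satisfies

$$\gamma_2\le2\sqrt C\sum_{i=0}^j2^{i(d/2-s)}.\tag{7}$$

For the lower bound, consider the $m=C2^{jd}$ attributes $a_i$ on the grid of spacing $2^{-j}$, and put $\rho=2^{-js}/2$. For each $\sigma\in\{\pm1\}^m$, the values $3/2+\rho\sigma_i$ satisfy the Hölder condition. By McShane extension and truncation to $[1,2]$, they extend to a row $w_\sigma$ of $W$.

Suppose that $W=W_1+W_2$ on these rows, with $\|W_2\|_\infty\le\rho/2$. Factor $W_1$ with $\|\phi_a\|\le1$. For uniform $\sigma$,

$$\frac{\rho m}2\le\mathbb E\sum_i\sigma_iW_1(w_\sigma,a_i)\le\gamma_2(W_1)\,\mathbb E\Big\|\sum_i\sigma_i\phi_{a_i}\Big\|\le\gamma_2(W_1)\sqrt m.$$

Hence

$$\Gamma\ge\min\Big\{\frac{\rho^2}{4\varepsilon^2},\ \frac{\rho\sqrt m}{2\varepsilon}\Big\}.\tag{8}$$

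If $d>2s$, take the largest $j$ with $2^{j(2s+d)}\le1/(C\varepsilon^2)$. It lies in $[0,j_0]$. The upper bound from (7) and the lower bound (8) both have order $2^{-2js}/\varepsilon^2$, as claimed. If $d\le2s$, use $j=j_0$ in (7) and $j=0$ in (8). □

**Corollary 2.** If $\|W_2\|_\infty\le1/4$, then $S=4W_1-6$ is admissible in the definition of $\kappa$, and $\gamma_2(W_1)\ge3/4$. Thus $\kappa\le12\gamma_2(W_1)$. Otherwise $\|W_2\|_\infty^2>1/16$. This proves the lower bound.

For the upper bound, take an optimal $S$ and put $\pi=(1+S/\kappa)/2$. Its entries lie in $[0,1]$, and both $\pi$ and $1-\pi$ have $\gamma_2\le1$. Define, entrywise,

$$W_1=1+\sum_{j>m/2}\binom mj\pi^j(1-\pi)^{m-j}.$$

Then $\gamma_2(W_1)\le1+2^m$. Hoeffding's inequality gives $\|W-W_1\|_\infty\le e^{-m/(2\kappa^2)}$. Choose $m=\lceil\frac12\log_2(1/\varepsilon)\rceil$ and use $\kappa\ge1$. □

### B.6 PROOF OF TECHNICAL LEMMAS

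#### B.6.1 Proof of Lemma 1

Suppose no such $\mu$ exists. Then normalizing the vector $((\varphi_z(\mu)-c)_+)_z$ defines a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point $\mu$. Every $z$ in the support of this $\mu$ has $\varphi_z(\mu)>c$, contradicting the hypothesis. □

#### B.6.2 Proof of Lemma 2

**Step 1: A background that hides every record.** Let $Z_1,\dots,Z_{M-1}$ be i.i.d. from $\mu$, and put

$$S_z=\Psi(Z_1,\dots,Z_{M-1},z,\cdot).$$

Let $\varphi_z(\mu)$ be the total variation distance between the laws of $S_z$ and $S$. It is continuous, since both laws are mixtures of finitely many fixed laws with weights polynomial in $\mu$.

Condition (c) says that $\sum_z\mu(z)\varphi_z(\mu)\le1/4$. By Lemma 1, we can fix $\mu$ with $\varphi_z(\mu)\le1/4$ for all $z$. Fix also a record $z_0$. Then

$$\mathrm{TV}(S_z,S_{z_0})\le1/2\quad\text{for every }z.\tag{9}$$

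Let $\mathcal F$ be the $\sigma$-field generated by $\Psi,Z_1,\dots,Z_{M-1}$, and let $\mathcal H=L^2(\mathcal F)$. Define a linear map $J:\mathbb R^{\mathcal Z}\to\mathcal H$ by

$$Jg=\sum_{i<M}\big(g(Z_i)-\mu(g)\big).$$

It annihilates constants and satisfies $\|Jg\|^2\le M\mu(g^2)$.

**Step 2: Every record has nearly the correct effect.** Fix a query $q$ and write $g=Q(q,\cdot)$. For a distribution $\nu$, draw $Z_M,\dots,Z_\ell$ i.i.d. from $\nu$, independently of $\mathcal F$. Put

$$e=\Psi_q(Z_1,\dots,Z_\ell)-\sum_{i\le\ell}g(Z_i),\qquad\beta=\mathbb E[e\mid\mathcal F],\qquad u_z=\mathbb E[e\mid\mathcal F,Z_M=z]-\beta.$$

The variable $u_z$ is defined for every $z$, by substituting $z$ and averaging over $Z_{M+1},\dots,Z_\ell$. By (b), $\mathbb Ee^2\le D$, so $\|\beta\|\le\sqrt D$.

The $M$ variables $\mathbb E[e\mid\mathcal F,Z_i]-\beta$, for $M\le i\le\ell$, are projections of $e$ onto mutually orthogonal subspaces. They have equal norms by (a). Bessel's inequality gives $\sum_z\nu(z)\|u_z\|^2\le D/M$.

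Each $\|u_z\|^2$ is a polynomial in $\nu$. By Lemma 1, we can fix $\nu$, depending on $q$, such that

$$\|u_z\|^2\le D/M\quad\text{for every }z.\tag{10}$$

For a vector-valued function $s$ of the last $M-1$ arguments, define

$$f(s)=\int s_q\,d\nu^{\otimes(M-1)}-(M-1)\big(\nu(g)+\mu(g)\big).$$

With $h=Jg+\beta\in\mathcal H$, the definitions give

$$f(S_z)=g(z)+h+u_z\quad\text{for every }z.\tag{11}$$

**Step 3: A factorization.** Fix $z$, and let $\sigma$ be a uniform sign independent of $\mathcal F$. Let $\zeta=z$ if $\sigma=1$, and $\zeta=z_0$ otherwise. Put

$$\omega=\sigma-\mathbb E[\sigma\mid S_\zeta],\qquad\lambda=\mathbb E\omega^2=\mathbb E[\sigma\omega].$$

By (9),

$$\lambda\ge1-\mathbb E\big|\mathbb E[\sigma\mid S_\zeta]\big|=1-\mathrm{TV}(S_z,S_{z_0})\ge1/2.$$

The variable $\omega$ is orthogonal to every square-integrable function of $S_\zeta$, including constants. Hence (11) yields

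$$0=\mathbb E[\omega f(S_\zeta)]=\frac\lambda2\big(g(z)-g(z_0)\big)+\mathbb E[\omega h]+\mathbb E[\omega u_\zeta].$$

Define $\chi_z=-\frac2\lambda\mathbb E[\omega\mid\mathcal F]\in\mathcal H$ and $y(z)=-\frac2\lambda\mathbb E[\omega u_\zeta]$. Using (10) and the Cauchy–Schwarz inequality, we obtain

$$g(z)=g(z_0)+\langle h,\chi_z\rangle+y(z),\qquad\|\chi_z\|\le\sqrt8,\qquad|y(z)|\le\sqrt{8D/M}.\tag{12}$$

The vectors $\chi_z$ do not depend on $q$.

**Step 4: Removing a low-rank part.** The vector $h$ may be much longer than $\sqrt D$. We show that it is close to a subspace that does not depend on $q$.

Define a finite-rank operator $A$ on $\mathcal H$ by $Av=J(z\mapsto\langle v,\chi_z\rangle)$. Summing over an orthonormal basis gives

$$\|A\|_{\mathrm{HS}}^2\le M\sum_z\mu(z)\|\chi_z\|^2\le8M.$$

Hence at most $32M$ singular values of $A$ exceed $1/2$. Write $A=A_0+A_1$, with $\operatorname{rank}A_0\le32M$ and $\|A_1\|_{\mathrm{op}}\le1/2$. These operators do not depend on $q$.

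Apply $J$ to (12) and add $\beta$. This gives $h=Ah+\beta+Jy$. Therefore $h=h_0+h_1$, where

$$h_0=(I-A_1)^{-1}A_0h,\qquad h_1=(I-A_1)^{-1}(\beta+Jy).$$

As $q$ varies, $h_0$ stays in one subspace of dimension at most $32M$. Also,

$$\|h_1\|\le2\big(\|\beta\|+\sqrt M\|y\|_\infty\big)\le2(1+\sqrt8)\sqrt D.$$

Finally, set

$$Q_0(q,z)=g(z_0)+\langle h_0,\chi_z\rangle,\qquad Q_1(q,z)=\langle h_1,\chi_z\rangle,\qquad Q_2(q,z)=y(z).$$

By (12), these matrices sum to $Q$. They satisfy the stated bounds because $2\sqrt8(1+\sqrt8)<22$. □

#### B.6.3 Proof of Lemma 3

Let $Q=I_L\otimes W$, and take (1) with $M=\Lambda(Q,\varepsilon)$. Let $\bar Q_i$ be the average of the $L$ diagonal blocks of $Q_i$. Then

$$W=\bar Q_0+\bar Q_1+\bar Q_2,\qquad\gamma_2(\bar Q_1)\le\varepsilon M,\qquad\|\bar Q_2\|_\infty\le\varepsilon\sqrt M.$$

It suffices to show that $\gamma_2(\bar Q_0)\le3\varepsilon M$, since then $\Gamma(W,\varepsilon)\le4M+M$.

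Fix probability vectors $\nu,\mu$ on the rows and columns of $W$. Extend them to the rows and columns of $Q$ by choosing a block uniformly. Write $A^\circ$ for a matrix $A$ scaled by these vectors as in (2). The Frobenius norms satisfy $\|Q^\circ\|_F\le L^{-1/2}\le\varepsilon$ and $\|Q_2^\circ\|_F\le\varepsilon\sqrt M$.

The sum of the $M$ largest singular values is a norm. It is bounded by both $\|\cdot\|_*$ and $\sqrt M\|\cdot\|_F$, and it equals the trace norm on $Q_0^\circ$. Applying it to $Q_0^\circ=Q^\circ-Q_1^\circ-Q_2^\circ$ gives

$$\|Q_0^\circ\|_*\le\varepsilon\sqrt M+\varepsilon M+\varepsilon M\le3\varepsilon M.$$

The trace norm of a matrix is at least the sum of the trace norms of its diagonal blocks. The diagonal blocks of $Q_0^\circ$ sum to $\operatorname{diag}(\nu)^{1/2}\bar Q_0\operatorname{diag}(\mu)^{1/2}$. That matrix therefore has trace norm at most $3\varepsilon M$, and (2) completes the proof. □
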